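# Tight Constant Regret for Entropy Minimization in Crowdsourcing at Every Approximation Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsourcing platform repeatedly selects $N$ of $W$ workers with unknown distributions over $p$ answers, and wants their answers to have small empirical entropy. Song and Jin stated a horizon-independent regret bound of order $WN$ against a $1-1/e$ fraction of the optimal reward. This paper replaces $1-1/e$ by any $1-\varepsilon<1$ and determines the optimal order of the constant. For fixed $p$, our algorithm runs in polynomial time. Its regret is $O(W\ln N/(N\varepsilon))$ when worker availability varies, and $O(W/(N\varepsilon))$ when it does not. We prove matching lower bounds for $\varepsilon\le1/2$ and sufficiently large $N$ and $W$. A second selection rule attains $W/(N\varepsilon)$ up to logarithmic factors for every $p$. Neither submodularity nor a reward gap is assumed.**

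## I. Introduction

Crowdsourcing platforms usually recruit workers before knowing their reliability, and they seldom see the correct answers. Song and Jin [1] therefore proposed to judge a group of workers by the empirical entropy of its answers. They modelled the resulting selection problem as a combinatorial multi-armed bandit (C-MAB).

Their main theorem [1, Theorem 2] bounds the regret of their ME-UCB algorithm by a constant of order $WN$. However, this regret is measured against only about 63% of the optimal reward, so it permits a permanent loss in every round. The ratio comes from greedy maximization of monotone submodular functions. As Section III shows, the reward is neither monotone nor submodular in general, and our proofs do not use that theorem.

We rely on two other properties. First, an optimal group can essentially be separated from the other workers by a hyperplane. Second, the *square root* of the reward is stable under estimation errors, so that groups with small rewards also have small errors.

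Our contributions are as follows.

- For fixed $p$ and every $\varepsilon>0$, we give a polynomial-time algorithm with $(1-\varepsilon)$-approximate regret $O(W\ln N/(N\varepsilon))$ at all horizons. At the ratio of [1], this lowers the stated constant by a factor of order $N^2/\ln N$. If availability is fixed, the factor $\ln N$ disappears. Another tuning gives regret $O(\sqrt{WT/N})$ against the exact optimum over $T$ rounds.
- We prove matching lower bounds for all three rates. In particular, changing availability costs a factor $\Theta(\ln N)$ in approximate regret.
- For arbitrary $p$, we obtain the same rates up to logarithmic factors, with no polynomial dependence on $p$.

Section II reviews earlier work and Section III describes the model. Section IV presents the algorithms and their analysis, and Section V concludes. Longer proofs are in the appendices.

## II. Related Work

General C-MAB algorithms [2–4] handle nonlinear rewards under monotonicity assumptions on the outcomes or their means, which entropy does not satisfy. Recent near-optimal semi-bandit results [6, 7] also assume monotonicity. Harada, Kawase and Sumita [8] remove that assumption. Their rate, which depends on the total support size, reads $\widetilde O(\sqrt{pWT})$ here.

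The strongest applicable bound we know is that of Liu et al. [5] for vector-valued arms. Changing one answer changes the entropy by $O(\ln N/N)$. Hence their Theorem 1 gives exact regret $\widetilde O(\sqrt{pWT/N})$ for fixed availability, given an exact joint optimization oracle. This implies $(1-\varepsilon)$-approximate regret $\widetilde O(pW/(N\varepsilon\,\mathrm{OPT}))$, where the optimal reward $\mathrm{OPT}$ can be of order $N^{-2}$. We remove the factor $1/\mathrm{OPT}$. For fixed $p$ we also remove the oracle and the hidden logarithms, and for general $p$ we remove the polynomial dependence on $p$.

Several of our tools have precedents. Bonuses that decay faster than $n^{-1/2}$ after $n$ samples appear in [1, 9]. Controlling underestimation in expectation follows the analysis of MOSS [10]. Hellinger-type stability bounds for the reward itself are used in [6, 7]. Our lower bound combines the hidden-arm method of [11] with phases of changing availability, in the spirit of [12]. Geometric enumeration in fixed dimension is used for convex objectives in [13] and for expected minima in [14]. Our objective is multi-affine, and we obtain separation from a symmetrization identity familiar from monotone operator theory [15].

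## III. Preliminaries

### A. System Overview

There are $W$ workers and $p\ge2$ possible answers. Whenever selected, worker $i$ gives an independent answer from an unknown distribution $\pi_i=(\pi_{i1},\dots,\pi_{ip})$.

In round $t$, the platform sees a pool $\mathcal W_t$ of at least $N\ge2$ available workers. It selects $S_t\subseteq\mathcal W_t$ with $|S_t|=N$ and observes their answers. As in the analysis of [1], $N$ does not change. The pools are chosen before the first round and may depend on the distributions, but they are revealed one at a time.

We write $c,C$ for positive absolute constants, and $c_p,C_p$ for constants depending only on $p$. Their values may change between occurrences. We set $0/0=0\ln0=0$, $m=N/p$ and $L=2+\ln p$.

### B. Problem Description

For a set $S$ of $N$ workers, let $X_k$ be the number who answer $k$, and let $\Lambda_k=\mathbb EX_k$. We write $X_k^{-i}$ and $X_k^{-ij}$ for this count without the indicated workers.

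**Definition 1.** *The expected reward of $S$ is*
$$G(S)=\ln p+\mathbb E\sum_k\frac{X_k}N\ln\frac{X_k}N .$$
*We also write $V=NG$ and $F=\sqrt{G+N^{-2}}$.*

Let $d(x,y)=x\ln(x/y)-x+y$. This function is jointly convex and homogeneous, and $(\sqrt x-\sqrt y)^2\le d(x,y)\le(x-y)^2/y$. Since $\sum_kX_k=N$,
$$V=\sum_k\mathbb E[X_k\ln X_k]-N\ln m=\sum_kV_k,\qquad V_k=\mathbb E\,d(X_k,m).\tag{1}$$

Put $g(x)=(x+1)\ln(x+1)-x\ln x$ and $\Delta(x)=g(x+1)-g(x)$. With $y=x+1$,
$$\Delta(x)=\int_{-1}^1\frac{1-|s|}{y+s}\,ds=2\ln(1+1/y)+(y-1)\ln(1-y^{-2}).$$
Hence, for integers $x\ge0$,
$$\frac1{x+1}\le\Delta(x)\le2\ln\frac{x+2}{x+1}\le\frac2{x+1}.\tag{2}$$
The first expression in (1) is affine in each $\pi_i$. For $i\ne j$, it satisfies
$$\frac{\partial V}{\partial\pi_{ik}}=D_{ik}:=\mathbb Eg(X_k^{-i}),\qquad
\frac{\partial^2V}{\partial\pi_{ik}\partial\pi_{jk}}=\mathbb E\Delta(X_k^{-ij})>0.\tag{3}$$

If $G$ is extended to sets of other sizes as in [1], it is neither monotone nor submodular. Let $p=2$, let workers $a,b$ always answer 1, and let worker $c$ always answer 2. Then $G(\{a\})=G(\{a,b\})=\ln2$, whereas $G(\{a,c\})=0<G(\{a,b,c\})$.

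### C. Problem Formulation

**Definition 2.** *Let $\mathrm{OPT}_t$ be the largest reward of an $N$-subset of $\mathcal W_t$. For $0\le\varepsilon\le1$, the $(1-\varepsilon)$-approximate regret is*
$$R_\varepsilon(T)=\mathbb E\sum_{t=1}^T\big[(1-\varepsilon)\mathrm{OPT}_t-G(S_t)\big].$$

The regret in [1] is $R_{1/e}$. We call round $t$ *open* if $|\mathcal W_t|>N$. Other rounds contribute at most zero.

## IV. Algorithm Design and Analysis

### A. Exact Selection Algorithm

We first maximize the reward plus an additive bonus when the distributions are known. Running times count real arithmetic operations, including logarithms and radicals.

**Theorem 1.** *Fix $p$. Given a pool with distributions $\pi_i$ and real numbers $b_i$, one can list $O(W^{p+1})$ sets of size $N$ in polynomial time, so that for every $\lambda>0$ the list contains a maximizer of $V(S)+\lambda\sum_{i\in S}b_i$.*

*Proof.* Identify worker $i$ with the point $z_i=(\pi_i,b_i)$. These points lie in an affine space of dimension $p$. Let $S$ be a maximizer, and put $\nabla_i=(D_{i1},\dots,D_{ip},\lambda)$ for $i\in S$.

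Exchanging $i\in S$ for $a\notin S$ changes the objective by $\langle\nabla_i,z_a-z_i\rangle$, which is therefore nonpositive. For distinct $i,j\in S$, (3) gives
$$\langle\nabla_i-\nabla_j,z_i-z_j\rangle=-\sum_k(\pi_{ik}-\pi_{jk})^2\,\mathbb E\Delta(X_k^{-ij})\le0,$$
with equality only if $\pi_i=\pi_j$.

Suppose that a convex combination $x=\sum_{i\in I}\alpha_iz_i$, with $I\subseteq S$ and all $\alpha_i>0$, lies in the convex hull of the unselected workers. Then $\langle\nabla_i,z_i-x\rangle\ge0$ for every $i\in I$. On the other hand,
$$\sum_{i\in I}\alpha_i\langle\nabla_i,z_i-x\rangle=\frac12\sum_{i,j\in I}\alpha_i\alpha_j\langle\nabla_i-\nabla_j,z_i-z_j\rangle\le0.$$
So all terms on both sides vanish. The right side shows that the $\pi_i$, $i\in I$, coincide. Since $\lambda>0$, the left side then gives $z_i=x$ for all $i\in I$.

The intersection of the two convex hulls is thus finite and convex, so it has at most one point. Remove from $S$ all workers at this point, if it exists. The remaining set and its complement have disjoint convex hulls. Therefore $S$ consists of a set cut off by a hyperplane, together with some workers located at a single point.

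Hyperplanes cut off $O(W^p)$ subsets of $W$ points in dimension $p$ [16]. They can be listed by inserting the points one at a time and testing separability with linear programs of fixed dimension. Complete each subset to size $N$, where possible, using workers at each single point in turn. The choice among identical points does not affect the objective. □

Each candidate can be evaluated in $O(pN^2)$ operations, by computing the laws of the $X_k$ through convolution.

### B. Scale-Adaptive Upper Confidence Bound Algorithm

Our scale-adaptive UCB algorithm (SA-UCB) keeps a *level* $n_i$ and an estimate $\widehat\pi_i$ for each worker. A hat marks a quantity computed from these estimates. There are two index rules, each with a sample cap $\bar n$.

**Rule 1 (fixed $p$).** Given $\eta>0$, let $\bar n=\infty$. The index $U(S)$ is the positive solution of
$$U^2=\widehat F(S)^2+B_1(S)\sqrt U,\qquad B_1(S)=\frac1{N\sqrt\eta}\sum_{i\in S}n_i^{-3/4}.\tag{4}$$
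It is unique because $\widehat F^2u^{-2}+B_1u^{-3/2}$ decreases strictly in $u$. The factor $\sqrt U$ adapts the bonus to the unknown scale of the reward.

**Rule 2 (arbitrary $p$).** Given $0<\varepsilon\le1$, let $\ell=\ln(pW/\varepsilon)$ and $\beta=C_1L\ell/\varepsilon$, where $C_1$ is a large absolute constant. Let $\bar n$ be the least power of two that is at least $16\beta N^2/\varepsilon$. The index is
$$U(S)=\widehat F(S)^2+B_2(S),\qquad B_2(S)=\frac\beta N\sum_{i\in S}\frac1{n_i}.$$

**Algorithm 1: SA-UCB for Worker Selection**

1. For every worker, set $n_i=1/2$ and let $\widehat\pi_i$ be uniform.
2. In round $t$, select an $N$-subset $S_t\subseteq\mathcal W_t$ maximizing $U$, and collect its answers.
3. If the total number of answers from $i\in S_t$ is now some $n\in\{1,2,4,\dots\}$ with $n\le\bar n$, set $n_i=n$ and let $\widehat\pi_i$ be their empirical distribution.

Theorem 1 implements Step 2. For Rule 2 this is immediate. For Rule 1, let $U_*$ be the largest index. The maximizers of $U$ are exactly those of $\widehat F^2+\sqrt{U_*}B_1$, and the candidate list does not depend on $U_*$.

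### C. Performance Analysis

We first bound the range of the optimal reward.

**Lemma 1.** *In every open round, $1/(2N^2)\le\mathrm{OPT}_t\le\ln p$.*

*Proof.* The upper bound holds because entropy is nonnegative. For the lower bound, take answers from $N+1$ available workers, with frequency vector $y$. Delete a uniformly random worker and let $q$ be the remaining frequency vector. Given $y$, the vector $q$ has mean $y$ and total variance $(1-\|y\|_2^2)/N^2$.

Let $q_0$ be uniform. By Pinsker's inequality, the realized reward is at least $\frac12\|q-q_0\|_1^2\ge\|q-q_0\|_2^2$. The conditional mean of the last quantity is
$$\|y\|_2^2-\frac1p+\frac{1-\|y\|_2^2}{N^2}\ge\frac{1-1/p}{N^2}.$$
So some deletion has expected reward at least $1/(2N^2)$. □

Next we compare two families of distributions $\pi,\widehat\pi$ on a set $S$. Put $\xi_{ik}=\widehat\pi_{ik}-\pi_{ik}$ and
$$\chi_i=\sum_k\frac{\xi_{ik}^2}{\pi_{ik}+\widehat\pi_{ik}},\qquad
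e_i=\max_k\frac{\xi_{ik}^2}{2-\pi_{ik}-\widehat\pi_{ik}},\qquad
\mathcal E=\sum_k\frac{(\widehat\Lambda_k-\Lambda_k)^2}{1+\Lambda_k+\widehat\Lambda_k}.$$

**Lemma 2.** *For any two such families,*
$$|\widehat F-F|^{4/3}\le\frac{C_p}N\sum_{i\in S}\chi_i^{2/3},\tag{5}$$
$$|\widehat F-F|^2\le\frac{CL}N\Big(\mathcal E+\sum_{i\in S}e_i\Big).\tag{6}$$

*Proof.* The proof is in Appendix A. □

The following lemma controls these error terms.

**Lemma 3.** *Let $Y_1,\dots,Y_p$ be the answer counts of independent, not necessarily identically distributed, draws. Let $\mu_k=\mathbb EY_k$. For $x,b>0$,*
$$\mathbb P\Big[\frac{(Y_k-\mu_k)^2}{Y_k+\mu_k}>x\Big]\le2e^{-x/2},\tag{7}$$
$$\mathbb E\exp\Big(\frac18\sum_k\frac{(Y_k-\mu_k)^2}{b+Y_k+\mu_k}\Big)\le\exp\Big(\frac Cb\sum_k\mu_k\Big).\tag{8}$$

*Proof.* Drop the subscript and let $Q=(Y-\mu)^2/(Y+\mu)$. The Chernoff bound for either tail at $y$ is $e^{-d(y,\mu)}$, and $d(y,\mu)\ge(y-\mu)^2/(2y+2\mu)$. This gives (7).

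We claim that $\mathbb E[(Y-\mu)^2e^{Q/4}]\le C\mu$.

- If $\mu\ge1$, separating the cases $Y\le3\mu$ and $Y>3\mu$ gives $Y+\mu\le4\mu+4Q$. Thus $(Y-\mu)^2\le4\mu Q(1+Q)$, and (7) proves the claim.
- If $\mu<1$, use $Q\le Y+1$ and $\mathbb P[Y=y]\le\mu^y/y!\le\mu/y!$ for $y\ge1$. The term $y=0$ is at most $\mu^2e^{1/4}$.

Let $Q_k^\pm$ be the $k$th summand in (8) multiplied by $\mathbb I\{\pm(Y_k-\mu_k)>0\}$. The claim and $e^z\le1+ze^z$ give $\mathbb Ee^{Q_k^\pm/4}\le1+C\mu_k/b$.

The counts are negatively associated [17]. In particular, $\mathbb E\prod_kh_k(Y_k)\le\prod_k\mathbb Eh_k(Y_k)$ for nonnegative functions that are all nondecreasing or all nonincreasing. Apply this separately to the $e^{Q_k^+/4}$ and to the $e^{Q_k^-/4}$. The Cauchy–Schwarz inequality then gives (8). □

We can now state the main result. Let $\kappa$ be the ratio of the largest to the smallest $\mathrm{OPT}_t$ over open rounds, with $\kappa=1$ if there are none. By Lemma 1, $\kappa\le2N^2\ln p$. The algorithm does not need to know $\kappa$.

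**Theorem 2.** *For $0<\varepsilon\le1$, SA-UCB with Rule 1 and $\eta=c_p\varepsilon$ satisfies, for every $T$,*
$$R_\varepsilon(T)\le C_p\frac{W\ln(e\kappa)}{N\varepsilon}.$$
*This is at most $C_pW\ln N/(N\varepsilon)$ for arbitrary pools, and $C_pW/(N\varepsilon)$ for a fixed pool. With $\eta=\sqrt{W/(NT)}$ instead, $R_0(T)\le C_p\sqrt{WT/N}$ for arbitrary pools.*

*Proof.* The proof is in Appendix B. □

**Theorem 3.** *For every $p$ and $0<\varepsilon\le1$, SA-UCB with Rule 2 satisfies, for every $T$,*
$$R_\varepsilon(T)\le C\frac W{N\varepsilon}\,(2+\ln p)\ln^2\frac{pW}\varepsilon .$$
*Choosing $\varepsilon=\min\{1,\ln(pWT)\sqrt{W/(NT)}\}$ gives $R_0(T)\le C(2+\ln p)\ln(pWT)\sqrt{WT/N}$.*

*Proof.* The proof is in Appendix C. □

**Theorem 4.** *Let $0<\varepsilon\le1/2$, and let $J\ge1$ be an integer with $N\ge10^{6J}p$ and $W\ge10^4JN$. For every algorithm, there are an instance whose pool changes $J-1$ times and a horizon $T$ such that*
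$$R_\varepsilon(T)\ge c\,\frac{JW}{N\varepsilon}.$$
*Under the same size conditions, for each $T\ge W/N$, every algorithm has $R_0(T)\ge c\sqrt{WT/N}$ on some instance with a fixed pool.*

*Proof.* The proof is in Appendix D. □

Taking $J=1$ and $J=\lfloor\log_{10^6}(N/p)\rfloor$ shows that Theorem 2 is tight.

**Corollary 1.** *Fix $p$. Let $0<\varepsilon\le1/2$, $N\ge10^6p$ and $W\ge10^4N\ln N$. The minimax value of $\sup_TR_\varepsilon(T)$ is*
$$\Theta\Big(\frac{W\ln N}{N\varepsilon}\Big)\ \text{ for arbitrary pools},\qquad\Theta\Big(\frac W{N\varepsilon}\Big)\ \text{ for a fixed pool}.$$

## V. Conclusion

Constant regret in entropy-based worker selection is achievable at every approximation ratio below one. For a fixed number of answers, SA-UCB attains the optimal order of this constant in polynomial time. When $p$ grows, our bounds are tight up to logarithmic factors in the range of Theorem 4, but the selection routine is exponential in $p$. The exact dependence on $p$ remains open, and we have not optimized numerical constants.

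## Appendix A: Proof of Lemma 2

We first derive four estimates that hold for any family of distributions. For each $k$,
$$\mathbb E\frac1{X_k+1}=\int_0^1\mathbb Ez^{X_k}dz\le\int_0^1e^{-\Lambda_k(1-z)}dz\le\frac2{1+\Lambda_k}.\tag{9}$$

Choose an integer $M\ge0$ minimizing $|\ln\frac{M+1}{m+1}|$, and put $f_k=\mathbb Eg(X_k)-g(M)$. By (2), for integers $x\ge0$,
$$|g(x)-g(M)|\le2\Big|\ln\frac{x+1}{M+1}\Big|\le4\Big|\ln\frac{x+1}{m+1}\Big|.\tag{10}$$

For real $s$ we have $s^2\le(2+s_+)(s-1+e^{-s})$. For $s\le0$ this follows from Taylor's formula. For $s>0$ it is equivalent to $\tanh(s/2)\le s/2$. Apply it with $s=\ln\frac{x+1}{m+1}$, which is at most $\ln p$ when $x\le N$. Since $d$ is subadditive,
$$(x+1)\ln^2\frac{x+1}{m+1}\le L\,d(x+1,m+1)\le L\,d(x,m).$$
Combining this with (9), (10) and Cauchy–Schwarz gives the first estimate,
$$(1+\Lambda_k)f_k^2\le32LV_k.\tag{11}$$

Since $X_k+1\le2(X_k^{-i}+1)$, (2) and (9) give the second,
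$$|D_{ik}-g(M)-f_k|=\pi_{ik}\,\mathbb E\Delta(X_k^{-i})\le\frac{8\pi_{ik}}{1+\Lambda_k}.\tag{12}$$

Next, $\sqrt{x+1}-\sqrt x\ge1/(2\sqrt{x+1})$ and Jensen's inequality yield
$$\mathrm{Cov}(X_k,\sqrt{X_k})=\sum_i\pi_{ik}(1-\pi_{ik})\,\mathbb E\Big[\sqrt{X_k^{-i}+1}-\sqrt{X_k^{-i}}\Big]\ge\frac{\mathrm{Var}\,X_k}{2\sqrt{1+\Lambda_k}}.$$
Also, $V_k\ge\mathbb E(\sqrt{X_k}-\sqrt m)^2\ge\mathrm{Var}\sqrt{X_k}$. Cauchy–Schwarz gives the third estimate,
$$\sum_i\frac{\pi_{ik}(1-\pi_{ik})}{1+\Lambda_k}\le4V_k.\tag{13}$$

Put $w_k=|f_k|+8/(1+\Lambda_k)$, so that $|D_{ik}-g(M)|\le w_k$. The fourth estimate is
$$\Lambda_kw_k^4\le C_pNF^4.\tag{14}$$
If $\Lambda_k\ge m/2$, then (11) and $F\ge1/N$ give $w_k\le C_pF$, which proves (14). Otherwise, Jensen's inequality gives $V_k\ge d(m/2,m)\ge m/7$, so $F^2\ge1/(7p)$. Moreover,
$$\Big|\ln\frac{x+1}{m+1}\Big|\le\ln p+4\Big(\frac{N+1}{x+1}\Big)^{1/4}\qquad(0\le x\le N).$$
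Hence (9), (10) and Jensen's inequality give $\Lambda_kw_k^4\le C_pN$, and (14) follows again.

Now interpolate along $\pi^\tau=\pi+\tau\xi$ for $0<\tau<1$, and put $\rho=\min\{\tau,1-\tau\}$. Then
$$\pi^\tau\ge\rho(\pi+\widehat\pi),\qquad1-\pi^\tau\ge\rho(2-\pi-\widehat\pi),\qquad1+\Lambda^\tau\ge\rho(1+\Lambda+\widehat\Lambda).$$
Below, $V,F,D,f,w$ are evaluated at $\pi^\tau$. Since $\sum_k\xi_{ik}=0$, the derivative in $\tau$ is
$$V'=2NFF'=\sum_{i,k}\xi_{ik}(D_{ik}-g(M)).$$

By the Cauchy–Schwarz, Jensen and Hölder inequalities,
$$|V'|\le\sum_i\sqrt{\frac{\chi_i}\rho}\Big(\sum_k\pi^\tau_{ik}w_k^4\Big)^{1/4}\le\rho^{-1/2}\Big(\sum_i\chi_i^{2/3}\Big)^{3/4}\Big(\sum_k\Lambda_k^\tau w_k^4\Big)^{1/4}.$$
Apply (14), divide by $2NF$ and integrate. As $\rho^{-1/2}$ is integrable, this proves (5).

Alternatively, (12) gives
$$|V'|\le\sum_k|f_k|\,|\widehat\Lambda_k-\Lambda_k|+8\sum_{i,k}\frac{\pi^\tau_{ik}|\xi_{ik}|}{1+\Lambda^\tau_k}.$$
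By (11) and Cauchy–Schwarz, the first term is at most $\sqrt{32LV\mathcal E/\rho}$. By (13), the second is at most
$$16\sqrt V\Big(\sum_{i,k}\frac{\pi^\tau_{ik}\xi_{ik}^2}{1-\pi^\tau_{ik}}\Big)^{1/2}\le16\Big(\frac V\rho\sum_ie_i\Big)^{1/2}.$$
Use $V\le NF^2$, divide by $2NF$ and integrate to obtain (6). □

## Appendix B: Proof of Theorem 2

Draw an infinite sequence of answers for each worker in advance. This defines the estimate at every level $n\in\{1/2,1,2,4,\dots\}$, whether or not that level is reached. A worker is selected at most $2n$ times while at a level $n<\bar n$.

Let $\chi_{i,n}$ be the value of $\chi_i$ at level $n$. By (5), we can choose $Z_{i,n}=1+C_pn\chi_{i,n}$ so that
$$|\widehat F(S)-F(S)|^{4/3}\le\frac1N\sum_{i\in S}(Z_{i,n_i}/n_i)^{2/3}.$$
By (7), and by $\chi_{i,1/2}\le2$, we have $\mathbb EZ_{i,n}^9\le C_p$.

Fix an open round and a deterministic optimal set $S^*$. Put
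$$u=F(S^*),\qquad v=\min\{U(S_t),u\},\qquad y_n=\frac1{\eta^2u^2n}.$$
The loss in this round is $(u^2-v^2)+(v^2-F(S_t)^2)$. Using $x\le1+x^{4/3}$, we obtain for every $S$
$$2u|\widehat F(S)-F(S)|\le2\eta u^2\Big(1+\frac1N\sum_{i\in S}(Z_{i,n_i}y_{n_i})^{2/3}\Big),\qquad
B_1(S)\sqrt u=\frac{\eta u^2}N\sum_{i\in S}y_{n_i}^{3/4}.\tag{15}$$

*a) Underestimation.* Let $a=U(S^*)$. If $a\ge u$, then $v=u$. Otherwise $v\ge a$, and (4) gives $B_1(S^*)\le a^{3/2}$. Convexity of $x^4$ gives $(\sqrt u-\sqrt a)a^{3/2}\le(u^2-a^2)/4$. Hence
$$u^2-\widehat F(S^*)^2-B_1(S^*)\sqrt u=u^2-a^2-(\sqrt u-\sqrt a)B_1(S^*)\ge\tfrac34(u^2-v^2).$$
Also, $u^2-\widehat F(S^*)^2\le2u|u-\widehat F(S^*)|$. In both cases, (15) therefore implies
$$u^2-v^2\le\frac43\eta u^2\Big(2+\frac1N\sum_{i\in S^*}\sum_n\big[2(Z_{i,n}y_n)^{2/3}-y_n^{3/4}\big]_+\Big).$$
The positive part vanishes unless $y_n<2^{12}Z_{i,n}^8$. Its expectation is thus at most $C_p\min\{y_n^{2/3},y_n^{-1/3}\}$. The $y_n$ form a geometric sequence, so
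$$\mathbb E[u^2-v^2]\le C_p\eta u^2.\tag{16}$$

*b) Overestimation.* Since $v\le U(S_t)$ and $v\le u$,
$$v^2\le\min\{\widehat F(S_t),u\}^2+B_1(S_t)\sqrt u.$$
Since $F(S_t)\le u$, it follows that
$$v^2-F(S_t)^2\le2u|\widehat F(S_t)-F(S_t)|+B_1(S_t)\sqrt u.$$
Apply (15), $x^{2/3}\le1+x^{3/4}$ and $Z_{i,n}\ge1$, and add (16). This gives
$$\mathbb E[\mathrm{OPT}_t-G(S_t)]\le C_p\eta u^2+\frac3N\,\mathbb E\sum_{i\in S_t}\eta u^2\Big(\frac{Z_{i,n_i}}{\eta^2u^2n_i}\Big)^{3/4}.\tag{17}$$

*c) Summation.* Take any deterministic numbers $\gamma_t\ge\mathrm{OPT}_t$ on the open rounds. Let $\kappa_\gamma$ be the ratio of their maximum to their minimum. The right side of (17) increases with $u$, and Lemma 1 gives $u^2\le3\gamma_t$. We may therefore replace $u^2$ by $3\gamma_t$.

Write $y_{t,n}=1/(3\eta^2\gamma_tn)$. For $Z\ge1$, separating the cases $Zy_{t,n}\le1$ and $Zy_{t,n}>1$ gives
$$3\eta\gamma_t(Zy_{t,n})^{3/4}\le3\eta\gamma_t+\frac{Z^2}{\eta n}\,\omega_n,\qquad\omega_n=\max_t\min\{y_{t,n},y_{t,n}^{-1/4}\}.$$
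We have $\omega_n\le1$. At most $1+\log_2\kappa_\gamma$ levels satisfy $\min_ty_{t,n}\le1\le\max_ty_{t,n}$, and $\omega_n$ decays geometrically outside that range. Thus $\sum_n\omega_n\le C\ln(e\kappa_\gamma)$.

Each worker is selected at most $2n$ times at level $n$, and $\mathbb EZ_{i,n}^2\le C_p$. Summing (17) yields
$$R_0(T)\le C_p\eta\sum_{t\text{ open}}\gamma_t+C_p\frac{W\ln(e\kappa_\gamma)}{N\eta}.$$
For the bound on $R_\varepsilon$, take $\gamma_t=\mathrm{OPT}_t$ and $\eta=\varepsilon/C_p$. For the bound on $R_0$, take $\gamma_t=\ln p$ and $\eta=\sqrt{W/(NT)}$. □

## Appendix C: Proof of Theorem 3

We again draw the answers in advance. The number of levels is $\nu=2+\log_2\bar n\le C\ell+\log_2C_1$.

For a nonempty set $A$ of workers, let $\Lambda_k^A=\sum_{i\in A}\pi_{ik}$. Define $\widehat\Lambda_k^{A,n}$ in the same way from the level-$n$ estimates, and put
$$\mathcal E_{A,n}=\sum_k\frac{(\widehat\Lambda_k^{A,n}-\Lambda_k^A)^2}{1/\nu+\Lambda_k^A+\widehat\Lambda_k^{A,n}}.$$
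Let $x=\ln(32pW\nu/\varepsilon)$. For $n\ge1$, Markov's inequality and (8) with $b=n/\nu$ give
$$\mathbb P\big[n\mathcal E_{A,n}>8|A|(C\nu+x)\big]\le e^{-|A|x}.$$
Applying (7) to the number of answers different from $k$ shows that, at level $n$, we have $\mathbb P[ne_i>2x]\le2pe^{-x}$. At level $1/2$, we always have $\mathcal E_{A,1/2}\le2|A|$ and $e_i\le1$.

There are at most $W^s$ sets of size $s$. So all these bounds hold together, except with probability at most $2\nu We^{-x}+2\nu Wpe^{-x}\le\varepsilon/8$. We work on this event.

Partition any set $S$ according to the levels of its workers. The inequality $(\sum a_j)^2/\sum b_j\le\sum a_j^2/b_j$ bounds $\mathcal E$ by the sum of the corresponding $\mathcal E_{A,n}$. Therefore (6) gives
$$|\widehat F(S)-F(S)|^2\le\frac{CL(\ell+\nu)}N\sum_{i\in S}\frac1{n_i}\le\frac\varepsilon{13}B_2(S).$$
The last step holds for large $C_1$, because $\nu$ grows only logarithmically in $C_1$. Consequently,
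$$|\widehat F^2-F^2|\le2F|\widehat F-F|+|\widehat F-F|^2\le\frac\varepsilon{12}F^2+B_2.$$

In an open round, compare the index of $S_t$ with that of an optimal set. Both sets satisfy $F^2\le3\,\mathrm{OPT}_t$, so
$$\mathrm{OPT}_t-G(S_t)\le\frac\varepsilon2\mathrm{OPT}_t+2B_2(S_t).$$
Workers at level $\bar n$ contribute at most $2\beta/\bar n\le\varepsilon\,\mathrm{OPT}_t/4$ to the last term. All other workers contribute at most $4\beta W\nu/N$ over the entire run.

The failure event adds at most $\varepsilon\,\mathrm{OPT}_t/8$ per round in expectation. Hence
$$R_\varepsilon(T)\le\frac{4\beta W\nu}N\le\frac{CWL\ell^2}{N\varepsilon}.$$

For the stated choice of $\varepsilon$, if $\varepsilon<1$, use $\ell\le\ln(pWT)$ and $R_0(T)\le R_\varepsilon(T)+\varepsilon T\ln p$. If $\varepsilon=1$, use $R_0(T)\le T\ln p$. □

## Appendix D: Proof of Theorem 4

*a) Biased workers.* Let $s_k=1$ for $\lfloor p/2\rfloor$ answers, $s_k=-1$ for equally many, and $s_k=0$ for any remaining answer. A worker with *bias* $\theta\in[0,1/2]$ answers $k$ with probability $(1+\theta s_k)/p$. The KL divergence of the uniform distribution from this one is
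$$-\frac{\lfloor p/2\rfloor}p\ln(1-\theta^2)\le\theta^2.$$

Regard $V$ as a function of $N$ biases, with average $\bar\theta$. Since $N\ge p$, (2), (3) and Jensen's inequality give, for $i\ne j$,
$$\partial_i\partial_jV\ge\frac{\sum_ks_k^2}{p^2(1+3m/2)}\ge\frac1{5N}.$$
By symmetry, $\partial_iV=0$ when all other biases vanish. Integrating gives the first inequality below. The second follows from $d(x,m)\le(x-m)^2/m$:
$$\partial_iV\ge\frac1{5N}\sum_{j\ne i}\theta_j,\qquad V\le p+N\bar\theta^2.\tag{18}$$

*b) Construction.* Put $h=\lfloor N/2\rfloor$ and $K=\lfloor W/N\rfloor$, and define
$$a_j=10^{-3j},\qquad\delta_j=10^3\varepsilon a_j,\qquad T_j=10^{6(j-1)}\Big\lfloor\frac K{10^4\varepsilon^2}\Big\rfloor.$$
Then $K/(2\cdot10^4)\le T_j\delta_j^2\le K/10^4$.

Form $h$ disjoint blocks of $K$ workers. In each block, choose $J$ distinct workers uniformly at random, in order. The $j$th has bias $\delta_j$ and is called a *$j$-target*. Outside the blocks, reserve $N-h$ workers of bias $a_j$ for each $j\le J$, called *$j$-anchors*. There are enough workers because $hK\le W/2$ and $JN\le W/2$. All other workers have bias zero.

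Phase $j\le J$ lasts $T_j$ rounds. Its pool contains everyone except the targets of earlier phases and the anchors of other phases. The horizon is $T=\sum_jT_j$.

*c) Cost of missing targets.* Fix a phase $j$. Let $v(k)$ be the value of $V$ with $N-h$ biases equal to $a_j$, $k$ equal to $\delta_j$, and $h-k$ equal to $\delta_{j+1}$.

Since $V$ increases in each bias and $\delta_{j+1}\le a_j$, an available set with $k$ of the $j$-targets has $V\le v(k)$. Also, $N\,\mathrm{OPT}_t=v(h)$. The positive mixed derivatives make $v$ convex. By (18) and $Na_j^2\ge p$,
$$v(0)\le2Na_j^2,\qquad\Gamma:=v(h)-v(0)\ge h\cdot\frac{\delta_j}2\cdot\frac{a_j}{10}\ge\frac{N\delta_ja_j}{60}\ge8\varepsilon v(0).$$
Convexity gives $v(k)\le v(0)+k\Gamma/h$. Since $\varepsilon\le1/2$, such a set $S$ satisfies
$$(1-\varepsilon)\mathrm{OPT}_t-G(S)\ge\frac\Gamma N\Big(\frac38-\frac kh\Big).\tag{19}$$

*d) Difficulty of finding targets.* At most $2NT_j\le6hT_j$ selections occur by the end of phase $j$. Hence at most $h/16$ blocks receive more than $96T_j$ selections.

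Fix a block, and condition on the positions of all targets other than its $j$-target. That target is uniform over $K'=K-J+1\ge K/2$ positions. The pools through phase $j$ do not depend on its position.

Stop the process at the end of phase $j$, or earlier, just before the block's number of selections would exceed $96T_j$. Let $\mathbb P_x$ be the law of the stopped process when the target is at position $x$. Let $\mathbb P_0$ be its law when all $K'$ positions have bias zero. Before stopping, let $N_x$ count all selections of $x$, and let $Q_x\le T_j$ count those in phase $j$.

The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\le\delta_j^2\,\mathbb E_0N_x$. Moreover, $\sum_xN_x\le96T_j$. Pinsker's and Jensen's inequalities yield
$$\frac1{K'}\sum_x\mathbb E_xQ_x\le\frac{96T_j}{K'}+T_j\sqrt{\frac{48T_j\delta_j^2}{K'}}\le0.12\,T_j.$$
Including the blocks that are stopped early, the expected number of selections of $j$-targets in phase $j$ is at most $(0.12+1/16)hT_j\le hT_j/4$.

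By (19), the expected contribution of the phase to $R_\varepsilon$ is at least
$$\frac{T_j\Gamma}{8N}\ge\frac{cT_j\delta_j^2}\varepsilon\ge\frac{cW}{N\varepsilon}.$$
Sum over the phases, and fix a placement of the targets that attains at least the average. This proves the first claim.

For the second, take $J=1$ and $\varepsilon=\sqrt{K/(10^4T)}\le1/2$. Then $T_1=T$, and $R_0(T)\ge R_\varepsilon(T)\ge c\sqrt{WT/N}$. □
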